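# Do Thin Barriers Need a Worldline? Escape and Retention for SGD at a Finite Learning Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen et al. compare stochastic gradient descent (SGD), quantum tunneling and Path Integral SGD (PISGD) at equal output accuracy. On tall, thin barriers they find that the last two gain an unbounded factor in the escape exponent. Their analysis sends the learning rate of SGD to zero. We ask whether the gain survives when the learning rate is instead matched to the curvature at the global minimum, and prove that for escape it does not. Suppose the Hessian there is isotropic. For any single barrier in any dimension, ordinary SGD with one explicit constant learning rate has an escape exponent at most $3\sqrt3/4<1.3$ times the tunneling exponent. With a uniformly random learning rate the factor is $1$, which is optimal. Universal factors also hold for arbitrarily many barriers. For separable potentials with a wide enough global well we obtain full runtime bounds, and these beat the PISGD exponent on both separable benchmarks of Shen et al. Finally, we construct potentials on which SGD has an arbitrarily larger runtime exponent at every constant learning rate. The cause is a failure of *retention*: any rate large enough to cross the barrier also ejects the iterate from the global well.

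## 1 Introduction

### 1.1 Motivation

Let $V:\mathbb R^d\to\mathbb R$ have a local minimum $x^\bullet$ and a global minimum $x^\star$, and put $A=\nabla^2V(x^\star)$. The task is to reach the ball of radius $\varepsilon$ about $x^\star$. The barrier between the minima has a height $H_V$ and a bounce action

$$
B_V=2\inf_\gamma\int_\gamma\sqrt{2\,(V-V(x^\bullet))_+}\;|dx|,
$$

where $\gamma$ runs from $x^\bullet$ to $\{V<V(x^\bullet)\}$.

Shen et al. [SHO+26] give each method the largest fixed noise level at which its fluctuations about $x^\star$ have size $\varepsilon$. They obtain escape times $\exp(\mathcal E/\varepsilon^2)$ with

$$
\mathcal E_{\rm Lan}=\operatorname{tr}(A^{-1})\,H_V,\qquad
\mathcal E_{\rm QT}=\tfrac12\operatorname{tr}(A^{-1/2})\,B_V. \tag{1}
$$

The first exponent belongs to SGD in its Langevin limit. The second belongs both to quantum tunneling and to PISGD, which runs SGD on an entire worldline of coupled points. A tall, thin barrier makes $\mathcal E_{\rm Lan}/\mathcal E_{\rm QT}$ as large as one likes.

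A diffusion must visit the top of a barrier, whereas SGD moves in steps. Take $A=\omega^2I$ and a rectangular barrier of height $H$ and width $\ell$. In units of $\operatorname{tr}(A^{-1})$, climbing costs $H$. One noisy step across, at the same output accuracy, costs $\omega^2\ell^2/2$. Tunneling costs $\omega\ell\sqrt{2H}$, which is twice the geometric mean of the other two and so is never the cheapest.

On a general barrier the gradient opposes each step, and a large learning rate amplifies this force. Is there a barrier shape on which tunneling still wins by a large factor?

### 1.2 Overview of Results

Put $\omega^2=\|A\|$. We study the constant learning rate $s_*=2/(3\omega^2)$, and independent uniform learning rates in $(0,\omega^{-2}]$. In both cases the noise is normalized to meet the accuracy requirement of [SHO+26]. Define

$$
\chi=\frac{\omega\operatorname{tr}(A^{-1})}{\operatorname{tr}(A^{-1/2})}.
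$$

This number does not depend on the barrier. It equals $1$ for isotropic $A$, and is at most the square root of the condition number of $A$.

**Escape exponents.** We prove the following upper bounds in every dimension (Theorems 6 and 8).

| Learning rate | Single barrier: enter the global basin | Any number of barriers: reach a lower point |
|---|---|---|
| constant $s_*$ | $\frac{3\sqrt3}{4}\,\chi\,\mathcal E_{\rm QT}$ | $3\sqrt3\,\chi\,\mathcal E_{\rm QT}$ |
| random | $\min\{\mathcal E_{\rm Lan},\ \chi\,\mathcal E_{\rm QT}\}$ | $2\,\chi\,\mathcal E_{\rm QT}$ |

An entry $\mathcal E$ means that, for each $\delta>0$, a run of fixed length from the local minimum succeeds with probability at least $e^{-(\mathcal E+\delta)/\varepsilon^2}$ for small $\varepsilon$. The lower left entry also bounds the expected time to reach the $\varepsilon$-ball from any starting point, with no restarts. Its constant $1$ cannot be lowered by any choice of learning rates (Proposition 7).

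**Separable potentials.** For $V(x)=\sum_iU(x_i)$ and $d\to\infty$, all coordinates must occupy the global well simultaneously. If that well is wide enough, the single-barrier bounds become runtime bounds for both schedules (Theorem 12). On the benchmarks of [SHO+26], the coefficients of $d/\varepsilon^2$ in the exponent are as follows. The last two columns are approximate values of our upper bounds.

| Potential | Langevin limit | PISGD | Constant rate | Random rate |
|---|---|---|---|---|
| Variant quartic | 11.4 | 5.1 | 3.8 | 2.9 |
| Gaussian spike | 64.1 | 7.5 | 5.5 | 4.2 |

**Where tunneling keeps an advantage.** For every $M$ we construct a separable potential whose tunneling coefficient is at most $3.5$, while that of SGD is at least $M$. This holds at every constant learning rate in the stable range and at the random rate (Theorem 13). Thus some condition on the global well is necessary.

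**Scope.** We use $\mathcal E_{\rm QT}$ as a benchmark and do not rederive it for PISGD. We do not claim that the factors $3\sqrt3/4$, $2$ and $3\sqrt3$ are optimal. In particular, we leave open whether a constant rate tuned to $V$ always achieves the factor $1$.

### 1.3 Related Work

The closest works are [SHO+26] and that of Liu, Su and Li [LSL23]. Both compare tunneling with SGD at equal accuracy and identify high, thin barriers and flat minima as the favorable regime. Both model SGD by a diffusion, following [SSJ23]. Azizian et al. [AIMM25] obtain sharp hitting-time exponents for discrete SGD, again as the learning rate vanishes.

It is known that large steps help to leave sharp minima [KLY18, MJS23]. Liu, Ziyin and Ueda [LZU21] compute stationary fluctuations at a finite learning rate and derive an approximate correction to Kramers' rate. Random learning rates are known to make the tails of SGD heavier [GHSZ23]. To our knowledge, none of this literature bounds the escape exponent of SGD by the bounce action. Our bounds hold for all barrier shapes and do not require the local minimum to become unstable.

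The action for noisy maps comes from discrete-time Freidlin–Wentzell theory [Kif90]; see [RMT94] for escape rates of noisy maps. Lemma 1 is the standard lower bound of that theory. Our noise normalization is the one used in Crank–Nicolson Langevin proposals [CRSW13]. The main new tools are Lemma 2 and Proposition 4.

Ozgul et al. [OHK+26] show that *decreasing* the noise gives polynomial runtimes on a class of block-separable functions. Like [SHO+26], we fix the noise level in order to isolate the escape mechanism.

**Organization.** Section 2 defines the algorithm and its action. Section 3 bounds escape costs. Section 4 treats runtimes on separable potentials. The appendices prove the partition inequality and two tail estimates.

## 2 SGD at a Finite Learning Rate: Algorithm and Mechanism

### 2.1 Algorithm

Given $\omega,\lambda>0$ and independent standard Gaussian vectors $\xi_k$, the iteration is

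$$
X_{k+1}=X_k-s_k\nabla V(X_k)+\sqrt{\frac{s_k(2-\omega^2s_k)}{\lambda}}\;\xi_k. \tag{2}
$$

We consider two schedules.

- **Constant rate:** $s_k=s\in(0,2/\omega^2)$. We write $b=1-\omega^2s/2$. This is the SGD update of [SHO+26] with noise strength $\sigma^2=2b/\lambda$.
- **Random rate:** the $s_k$ are independent and uniform on $(0,\omega^{-2}]$, and independent of the noise.

A rate is *admissible* if the schedule can take that value. We write $\mathcal T_\varepsilon$ for the first $k$ with $|X_k-x^\star|\le\varepsilon$.

### 2.2 Hyperparameter Normalization

Linearize (2) at $x^\star$, along an eigenvector of $A$ with eigenvalue $a\le\omega^2$. The variance evolves by

$$
u\mapsto(1-sa)^2u+s(2-\omega^2s)/\lambda .
$$

This map preserves the bound $u\le1/(\lambda a)$, with equality when $a=\omega^2$. Hence the fluctuations about $x^\star$ are at most those of Langevin dynamics at inverse temperature $\lambda$, whatever the learning rates. We may therefore use the threshold of [SHO+26]:

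$$
\lambda=\frac{\operatorname{tr}(A^{-1})}{\varepsilon^2},
\qquad\text{so that}\qquad
\lambda H_V=\frac{\mathcal E_{\rm Lan}}{\varepsilon^2},
\quad
\lambda\,\frac{\omega B_V}{2}=\frac{\chi\,\mathcal E_{\rm QT}}{\varepsilon^2}. \tag{3}
$$

### 2.3 Chains and Their Costs

Assume that $\nabla V$ is locally Lipschitz and has finitely many zeros. Let $\Omega$ be a compact convex set that is forward invariant under the gradient flow $\dot y=-\nabla V(y)$. Every orbit in $\Omega$ then converges to a critical point. The *projected iteration* follows each step of (2) by Euclidean projection onto $\Omega$. Section 3 concerns this iteration, while the theorems of Section 4 need no projection.

A *chain* is a sequence $x_0,\dots,x_n\in\Omega$, with $n\ge1$, together with admissible rates $s_0,\dots,s_{n-1}$. Its cost is $\sum_kc_{s_k}(x_k,x_{k+1})$, where

$$
c_s(x,y)=\frac{|y-x+s\nabla V(x)|^2}{2s(2-\omega^2s)}. \tag{4}
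$$

Let $Q(x,y)$ be the infimum of the costs of chains from $x$ to $y$, and put $Q(x,G)=\inf_{y\in G}Q(x,y)$. The function $Q$ satisfies the triangle inequality.

**Lemma 1.** Fix $\delta>0$. The projected iteration has the following properties for all large $\lambda$.

(a) If a chain has cost $C$, then $\mathbb P(|X_n-x_n|\le1/\lambda)\ge e^{-\lambda(C+\delta)}$, uniformly for $X_0$ in a fixed neighborhood of $x_0$.

(b) Let $G$ be relatively open in $\Omega$, with $Q(x,G)\le C$ for all $x\in\Omega\setminus G$. Alternatively, let $G$ be the closed ball of radius $1/\lambda$ about a point $y$ with $Q(x,y)\le C$ for all $x\in\Omega$. From every starting point, the hitting time $\mathcal T$ of $G$ satisfies

$$
\mathbb E\,\mathcal T\le e^{\lambda(C+\delta)},\qquad
\mathbb P\big(\mathcal T>e^{\lambda(C+2\delta)}\big)\le\exp(-e^{\lambda\delta}).
$$

*Proof.* (a) Choose $\eta>0$ so that moving the endpoints and the rate of any step by at most $\eta$ changes its cost by at most $\delta/(2n)$. With positive probability, independent of $\lambda$, all $n$ rates are within $\eta$ of those of the chain.

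Suppose this happens and $|X_k-x_k|\le\eta$. The unprojected next iterate then has density at least $\exp[-\lambda(c_{s_k}(x_k,x_{k+1})+\delta/(2n))]$ on the ball of radius $1/\lambda$ about $x_{k+1}$. This ball has polynomially small volume, and projection does not increase the distance to $x_{k+1}$. Multiply over $k$.

(b) Cover the starting points by finitely many neighborhoods from (a). This gives $n_0$ such that, from every point, $G$ is hit within $n_0$ steps with probability at least $e^{-\lambda(C+\delta/2)}$. Both bounds follow from the Markov property. ∎

By (3), it remains to compare $Q$ with $\omega B_V/2$.

## 3 Escape Cost Analysis

For a critical point $m$, let $D_m$ be the closure of the set of points of $\Omega$ that flow to $m$. For a rectifiable curve $\gamma$, define its Agmon length

$$
\mathcal A_m(\gamma)=\int_\gamma\sqrt{2(V-V(m))_+}\;|dx| .
$$

For each schedule we prove two facts. The cost of reaching a point of $D_m$ is controlled by its height, and the square root of the cost is Lipschitz. Together they bound the slope of the cost by the square root of the height, which is the Agmon integrand.

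### 3.1 Constant Learning Rate

The height bound rests on the following inequality, proved in Appendix A.

**Lemma 2 (partition inequality).** Let $v:[0,L]\to[0,\infty)$ be continuous with $v(0)=0$. Then

$$
\inf_{0=\tau_0<\dots<\tau_n=L}\ \sum_{k=0}^{n-1}\frac{\big(\tau_{k+1}-\tau_k+v(\tau_k)\big)^2}{4}\ \le\ \int_0^Lv(\tau)\,d\tau ,
$$

where the infimum is over all finite partitions.

There is no error term, however fast $v$ varies. This is what allows steps much longer than the scale on which $\nabla V$ changes.

**Proposition 3.** For a constant rate $s$ and a critical point $m$, put $F_m=Q(m,\cdot)$. Then $\sqrt{F_m}$ is $(4sb)^{-1/2}$-Lipschitz, and $F_m\le(V-V(m))/b$ on $D_m$.

*Proof.* Separating the last step of a chain writes $\sqrt{F_m(y)}$ as an infimum of functions $\sqrt{C+|y-p|^2/(4sb)}$, with $C\ge0$ and $p$ independent of $y$. Each has the stated Lipschitz constant.

Let $\gamma$ be a unit-speed curve in $\Omega$ from $m$ to $y$, and put $v=s|\nabla V\circ\gamma|$. For $\tau<\tau'$,

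$$
c_s(\gamma(\tau),\gamma(\tau'))\le\frac{(\tau'-\tau+v(\tau))^2}{4sb}.
$$

Lemma 2 gives $F_m(y)\le b^{-1}\int_\gamma|\nabla V|\,|dx|$.

Suppose the orbit $y_t$ of $y$ converges to $m$. Let $\gamma$ be the segment from $m$ to $y_t$, followed by the reversed orbit. The integral tends to $V(y)-V(m)$ as $t\to\infty$. Continuity extends the bound to $D_m$. ∎

With the usual Langevin noise $\sqrt{2s/\lambda}$, the same proof applies with $b=1$. So the Euler scheme, at any step size, never makes a point of a basin more costly to reach than its height.

### 3.2 Random Learning Rate

**Proposition 4.** For the random rate and a critical point $m$, the following hold.

(a) If $y$ flows to $m$, then $Q(y,m)=0$.

(b) There is a function $F_m\ge Q(m,\cdot)$ on $\Omega$ such that $\sqrt{2F_m}$ is $\omega$-Lipschitz and $F_m\le V-V(m)$ on $D_m$.

*Proof.* (a) Along the orbit, $c_s(y_t,y_{t+s})=O(s^3)$. Letting $s\to0$ gives $Q(y,y_t)=0$ for every $t>0$. Moreover, $c_{\omega^{-2}}(y_t,m)\to0$ as $t\to\infty$.

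(b) For $x\ne y$, write $g=|\nabla V(x)|$ and $\ell=|y-x|$. The rate $s=\ell/(g+\omega^2\ell)$ is admissible, and substitution gives

$$
c_s(x,y)\le\frac{(\ell+sg)^2}{2s(2-\omega^2s)}=g\ell+\frac{\omega^2\ell^2}{2}=:\bar c(x,y).
$$

Let $F_m(y)$ be the infimum of $\sum_k\bar c(x_k,x_{k+1})$ over finite sequences in $\Omega$ from $m$ to $y$. Then $F_m\ge Q(m,\cdot)$.

Fix such a sequence, and let $a_k^2/2$ be the sum of its first $k$ terms, with $a_k\ge0$. We claim that

$$
\sqrt{2F_m(z)}\le a_k+\omega|z-x_k|\qquad\text{for all }z\in\Omega. \tag{5}
$$

For $k=0$, use one step from $m$. For the induction, write $g=|\nabla V(x_k)|$ and $\ell=|x_{k+1}-x_k|$, so that $a_{k+1}^2=a_k^2+2g\ell+\omega^2\ell^2$.

If $g\ge\omega a_k$, then $a_{k+1}\ge a_k+\omega\ell$. The triangle inequality gives (5) for $k+1$.

If $g<\omega a_k$, then $g+\omega^2\ell\le\omega a_{k+1}$. Follow the sequence to $x_k$ and step directly to $z$. With $r=|z-x_{k+1}|$,

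$$
\begin{aligned}
2F_m(z)&\le a_k^2+2g(\ell+r)+\omega^2(\ell+r)^2\\
&=a_{k+1}^2+2(g+\omega^2\ell)r+\omega^2r^2\le(a_{k+1}+\omega r)^2 .
\end{aligned}
$$

This proves (5). Taking the infimum over sequences ending at a given point gives the Lipschitz bound.

Finally, suppose $y$ flows to $m$. Riemann sums along the reversed orbit give

$$
F_m(y)\le\tfrac{\omega^2}{2}|y_t-m|^2+V(y)-V(y_t).
$$

Let $t\to\infty$ and extend to $D_m$ by continuity. ∎

### 3.3 A Single Barrier

**Corollary 5.** If $\gamma$ is a curve in $D_m$ from $m$ to $y$, then

$$
F_m(y)\le
\begin{cases}
b^{-1}\min\{V(y)-V(m),\ \mathcal A_m(\gamma)/\sqrt{2s}\}&\text{for a constant rate},\\[2pt]
\min\{V(y)-V(m),\ \omega\,\mathcal A_m(\gamma)\}&\text{for the random rate}.
\end{cases}
$$

*Proof.* Parametrize $\gamma$ by arclength. The function $f=F_m\circ\gamma$ is Lipschitz and $f(0)=0$. For a constant rate, Proposition 3 gives almost everywhere

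$$
f'\le\sqrt{\frac{f}{sb}}\le\frac{\sqrt{2(V\circ\gamma-V(m))}}{b\sqrt{2s}}.
$$

For the random rate, Proposition 4 gives $f'\le\omega\sqrt{2f}\le\omega\sqrt{2(V\circ\gamma-V(m))}$. Integrate. ∎

The coefficient $1/(b\sqrt{2s})$ is smallest at $s=s_*$, where it equals $\frac{3\sqrt3}{4}\omega$.

For the rest of this section, assume $x\cdot\nabla V(x)>0$ for $|x|\ge R$, and let $\Omega$ be the closed ball of radius $R$. Radial projection increases neither length nor $V$, so the curves defining $H_V$ and $B_V$ may be taken in $\Omega$. Here $H_V$ is the infimum of $\max_\gamma V-V(x^\bullet)$ over curves from $x^\bullet$ to $x^\star$.

**Theorem 6.** Let $V$ be a $C^2$ Morse function with exactly two local minima, with $V(x^\star)<V(x^\bullet)$. Let $G\subset\Omega$ be the set of points that flow to $x^\star$.

(a) For the constant rate $s_*$,

$$
Q(x^\bullet,G)\le\frac{3\sqrt3}{4}\cdot\frac{\omega B_V}{2}.
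$$

(b) For the random rate, $Q(x,x^\star)\le\min\{H_V,\omega B_V/2\}$ for every $x\in\Omega$. Consequently, with $\omega^2=\|A\|$ and $\lambda$ as in (3),

$$
\limsup_{\varepsilon\to0}\ \varepsilon^2\log\sup_{x\in\Omega}\mathbb E_x\mathcal T_\varepsilon\ \le\ \min\{\mathcal E_{\rm Lan},\ \chi\,\mathcal E_{\rm QT}\}.
$$

*Proof.* By the stable manifold theorem, the points that flow to critical points other than minima form a null set. Hence $\Omega=D_{x^\bullet}\cup D_{x^\star}$.

Let $\gamma$ run from $x^\bullet$ to $\{V<V(x^\bullet)\}$. Its endpoint is outside $D_{x^\bullet}$, so it has a first point $y$ in $D_{x^\star}=\overline G$. Up to $y$ it lies in $D_{x^\bullet}$. Since $F_{x^\bullet}$ is continuous, $Q(x^\bullet,G)\le F_{x^\bullet}(y)$.

Apply Corollary 5 and optimize $\gamma$ separately for each of its two bounds. This proves (a), and gives $Q(x^\bullet,G)\le\min\{H_V,\omega B_V/2\}$ for the random rate.

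By Proposition 4(a), points of $G$ reach $x^\star$ at zero cost. Likewise, any $x$ reaches some critical point at zero cost. An arbitrarily cheap step from there enters one of the two basins, so $x$ reaches $x^\bullet$ or $x^\star$ at zero cost. This proves the bound on $Q(x,x^\star)$. The last assertion follows from Lemma 1(b) and (3), since $1/\lambda\le\varepsilon$ for small $\varepsilon$. ∎

**Proposition 7 (sharpness).** For every $\delta>0$ there is a smooth one-dimensional double well with $V''(x^\star)=\omega^2=1$ and the following property. For any rates in $(0,2)$ that are independent of the noise, the iterate started at $x^\bullet$ stays in its basin for $e^{\lambda(B_V/2-\delta)}$ steps, with probability tending to one as $\lambda\to\infty$.

*Proof.* Take $V(z)=z^2/2$ for $z\le1$. Within $(1,1+w)$, let $V$ reach a maximum below $1$ and fall below $0$. Then $B_V/2\le\frac12+\sqrt2\,w$.

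Condition on the rates. Until it leaves $[-1,1]$, the iterate agrees with a centered Gaussian sequence whose variance is at most $1/\lambda$, by Section 2.2. It therefore leaves within $N$ steps with probability at most $2Ne^{-\lambda/2}$. Choose $\sqrt2\,w<\delta$. ∎

### 3.4 Beyond a Single Barrier

The best tunneling path may cut through other basins without approaching their minima. Corollary 5 then no longer applies, but Lemma 2 still does.

**Theorem 8.** Let $m$ be a local minimum that is not global, and let $G=\{x\in\Omega:V(x)<V(m)\}$. Put $B_m=2\inf_\gamma\mathcal A_m(\gamma)$, over curves from $m$ to $G$. Then

$$
Q(m,G)\le3\sqrt3\cdot\frac{\omega B_m}{2}\quad\text{for the rate }s_*,
\qquad
Q(m,G)\le2\cdot\frac{\omega B_m}{2}\quad\text{for the random rate}.
$$

*Proof.* Normalize $V(m)=0$, and let $\gamma:[0,L]\to\Omega$ be a unit-speed curve from $m$ to $G$.

*Random rate.* Put $v=\sqrt{2V_+\circ\gamma}/\omega$, and let $m_\tau$ be the critical point to which $\gamma(\tau)$ flows. If $V(m_\tau)<0$, then $Q(\gamma(\tau),G)=0$. Otherwise Proposition 4 gives, for $\tau'>\tau$,

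$$
Q(\gamma(\tau),\gamma(\tau'))\le F_{m_\tau}(\gamma(\tau'))\le\tfrac{\omega^2}{2}\big(v(\tau)+\tau'-\tau\big)^2 .
$$

Sum along a partition, stopping if the first case occurs. Lemma 2 gives $Q(m,G)\le2\omega^2\int_0^L v=2\omega\mathcal A_m(\gamma)$.

*Constant rate.* Descent need not be free at a constant rate, so we pass through points near $\gamma$ where the gradient is small. Define

$$
\ell(\tau)=\min_{x\in\Omega}\sqrt{sV_+(x)+|x-\gamma(\tau)|^2},
$$

and let $x(\tau)$ be a minimizer. The function $\ell$ is $1$-Lipschitz, vanishes at $0$ and $L$, and satisfies

$$
|x(\tau)-\gamma(\tau)|\le\ell(\tau)\le\sqrt{sV_+(\gamma(\tau))}.
$$

In particular, $x(0)=m$ and $x(L)\in G$.

Suppose $x(\tau)\notin\overline G$. Then $V_+=V$ near $x(\tau)$ in $\Omega$, and the condition $x\cdot\nabla V>0$ on $\partial\Omega$ makes $x(\tau)$ an interior point. The first-order condition gives $s|\nabla V(x(\tau))|\le2\ell(\tau)$.

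Fix $\eta>0$ and introduce the strictly increasing parameter $u(\tau)=(1+\eta)\tau+\ell(\tau)$. For $\tau'>\tau$,

$$
\begin{aligned}
|x(\tau')-x(\tau)+s\nabla V(x(\tau))|&\le\tau'-\tau+\ell(\tau')+3\ell(\tau)\\
&\le u(\tau')-u(\tau)+4\ell(\tau).
\end{aligned}
$$

Follow the points $x(\tau_k)$ of a partition until the first one in $\overline G$, and move that endpoint slightly into $G$. Lemma 2 in the variable $u$, with $v=4\ell$, gives

$$
Q(m,G)\le\frac{4}{sb}\int\ell\,du=\frac{4(1+\eta)}{sb}\int_0^L\ell\,d\tau\le\frac{4(1+\eta)}{b\sqrt{2s}}\,\mathcal A_m(\gamma).
$$

Here we used $\int_0^L\ell\,\ell'\,d\tau=0$. Set $s=s_*$, let $\eta\to0$, and optimize $\gamma$. ∎

## 4 Runtime Analysis for Separable Potentials

Let $V(x)=\sum_{i=1}^dU(x_i)$. The iteration (2) is equivariant under rotations, so the results also cover rotated versions of $V$. Given the rates, the coordinates are independent. Write $T_s(z)=z-sU'(z)$, and assume the following.

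- $U'$ is locally Lipschitz, has exactly three zeros $z^\bullet<z^\circ<z^\star$, and changes sign at each. Moreover, $U(z^\star)<U(z^\bullet)$.
- $\liminf_{|z|\to\infty}U'(z)/z>0$.
- $T_s$ is bounded below on $[0,\infty)$, uniformly over admissible $s$.

For $s\le\omega^{-2}$, the last condition holds whenever $U''\le\omega^2$ near $+\infty$. Every coordinate starts at $z^\bullet$. As in [SHO+26], $H_V$ and $B_V$ now refer to the component $U$. Only the uphill part of the Agmon length will matter:

$$
\rho=\int_{z^\bullet}^{z^\circ}\sqrt{2(U-U(z^\bullet))}\,dz<\frac{B_V}{2}.
$$

### 4.1 One-Dimensional Estimates

In this subsection $X_k$ is a single coordinate. The first two lemmas are proved in Appendix B.

**Lemma 9.** Condition on the rates. Let $\nu>0$ and $r_s\in[0,1]$ satisfy $s(2-\omega^2s)\le\nu(1-r_s^2)$ for all admissible $s$.

(a) If $|T_s(z)-p|\le r_s|z-p|$ for all $z$, and $X_0=p$, then $|X_k-p|$ is stochastically dominated by $\sqrt{\nu/\lambda}\,|\xi|$, with $\xi$ standard Gaussian.

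(b) If $T_s(z)-p\le r_s(z-p)_+$ for all $z\le p+h$, and $X_0\le p$, then

$$
\mathbb P\Big(\max_{k\le N}X_k>p+h\Big)\le2Ne^{-\lambda h^2/(2\nu)} .
$$

The mirror image of (b) also holds. For the iteration projected onto an interval containing $p$, the hypothesis of (b) is needed only on that interval.

The choice $r_s=1-\mu s$ and $\nu=1/\mu$ is valid whenever $0<\mu\le\omega^2$ and $\mu s\le1$.

**Lemma 10.** For every $M>0$ there is a compact interval $I\supset[z^\bullet-1,z^\star+1]$, with $T_s(I)\subset I$ for all admissible $s$, which the iterate leaves within $e^{M\lambda}$ steps with probability at most $4e^{-\lambda}$.

A large constant rate can create periodic or chaotic attractors. The next lemma shows that they cannot delay the crossing.

**Lemma 11.** Suppose a chain in $[z^\bullet,z^\circ]$ joins $z^\bullet$ to $z^\circ$ at cost $C$. Then, with $\Omega=I$,

$$
Q\big(z,\ I\cap(z^\star,\infty)\big)\le C\qquad\text{for all }z\in I\text{ with }z\le z^\star .
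$$

The mirror statement, with the two wells exchanged, also holds.

*Proof.* Consider first a constant rate. There are three cases.

1. Suppose $z\in[z^\circ,z^\star]$. After an arbitrarily cheap step we may assume $z>z^\circ$. The orbit of $T_s$ is then nondecreasing until it passes $z^\star$, or else it converges to $z^\star$. In the latter event one more arbitrarily cheap step suffices. So the cost is zero.

2. Suppose $z<z^\circ$ and $T_s(z)\ge z^\bullet$. If $T_s(z)\ge z^\circ$, a free step reaches the target or case 1. Otherwise let $z_{j+1}$ be the first point of the given chain that exceeds $T_s(z)$. Since $U'(z_j)\ge0$,
$$T_s(z_j)\le z_j\le T_s(z)<z_{j+1}.$$
Hence $c_s(z,z_{j+1})\le c_s(z_j,z_{j+1})$, and we can join the chain at no extra cost.

3. Suppose $T_s(z)<z^\bullet$. From $T_s(z)$ the orbit increases until case 2 applies, or else it converges to $z^\bullet$, where the chain begins.

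For the random rate, case 1 is unchanged. Every $z<z^\circ$ has $Q(z,z^\bullet)=0$ by Proposition 4(a). Neither argument uses which well is lower. ∎

### 4.2 Escape with Retention

**Theorem 12.** Let $q=\frac{3\sqrt3}{4}\omega\rho$ for the constant rate $s_*$, and $q=\min\{H_V,\omega\rho\}$ for the random rate. Fix $\delta>0$.

(a) A given coordinate exceeds $z^\star$ within $e^{\lambda(q+\delta)}$ steps, except with probability $O(e^{-\lambda})$.

(b) Suppose also that $0<\mu\le U''\le\omega^2$ on $[z^\star-h,\infty)$, where

$$
\mu h^2/2>q. \tag{6}
$$

Fix $\varepsilon>0$ and put $\lambda=(1+\delta)d/(\mu\varepsilon^2)$. Then $\mathbb P(\mathcal T_\varepsilon\le e^{\lambda(q+\delta)})\to1$ as $d\to\infty$.

*Proof.* (a) Apply Corollary 5 with $\Omega=[z^\bullet,z^\circ]$. It gives chains in this interval from $z^\bullet$ to $z^\circ$ whose costs exceed $q$ by arbitrarily little. By Lemma 10 with $M=q+\delta$, we may replace the iteration by its projection onto $I$. Lemmas 11 and 1(b) finish the proof.

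(b) Choose $\eta\in(0,\delta)$ with $q+2\eta<\mu h^2/2$, and put $N=\lceil e^{\lambda(q+\eta)}\rceil$. For each coordinate, each of the following fails with probability exponentially small in $\lambda$.

- It stays in a fixed compact interval $I$ until time $2N$, by Lemma 10.
- It exceeds $z^\star$ by time $N$, by part (a).
- After doing so, it stays in $[z^\star-h,\infty)$ for $2N$ steps. This is the mirror of Lemma 9(b), with $p=z^\star$, $r_s=1-\mu s$ and $\nu=1/\mu$.

Since $d=O(\lambda)$, all three hold for all coordinates with probability tending to one.

Extend $U$ from $[z^\star-h,\infty)$ to a function $\widetilde U$ with $\mu\le\widetilde U''\le\omega^2$ on $\mathbb R$. On the event above, $X_k$ follows the iteration for $\widetilde U$ between times $N$ and $2N$. Let $Y_k$ follow that iteration from $Y_N=x^\star$, with the same rates and noise. Each step contracts distances, so

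$$
|X_{2N}-Y_{2N}|\le\sqrt d\,|I|\prod_{k=N}^{2N-1}(1-\mu s_k),
$$

which tends to zero in probability.

By Lemma 9(a) and conditional independence, $|Y_{2N}-x^\star|^2$ is stochastically dominated by a sum of $d$ independent squared standard Gaussians divided by $\lambda\mu$. This ratio tends in probability to $\varepsilon^2/(1+\delta)$. Hence $|X_{2N}-x^\star|\le\varepsilon$ with probability tending to one. Finally, $2N\le e^{\lambda(q+\delta)}$ for large $d$. ∎

When $\mu=\omega^2$, the coefficient of $d/\varepsilon^2$ is $q/\omega^2$, up to an arbitrarily small error. The PISGD coefficient is $B_V/(2\omega)$.

### 4.3 The Variant Quartic and Spiky Potentials

**Variant quartic.** Up to its turning point $z^{\rm tp}$, this potential satisfies $\sqrt{2U}=\sqrt c\,f$ for $z\ge0$, where

$$
f(z)=z\sqrt{1-z+\alpha z^2/4},\qquad 0<\alpha<1 .
$$

Beyond $z^{\rm tp}$ it is quadratic, with curvature $\omega^2$. The square root is concave and decreasing on $[0,z^{\rm tp}]$, so $f$ is concave there.

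The barrier top satisfies $1-\frac32z^\circ+\frac\alpha2(z^\circ)^2=0$ and $z^\circ\le1$. These imply $f(z^\circ)\ge z^\circ/2$ and $z^{\rm tp}\ge\frac32z^\circ$. Using $f(z)\le\min\{z,f(z^\circ)\}$ on the way up and concavity on the way down,

$$
\int_0^{z^\circ}f\le\tfrac34z^\circ f(z^\circ),\qquad
\int_{z^\circ}^{z^{\rm tp}}f\ge\tfrac14z^\circ f(z^\circ).
$$

Thus $\rho\le\frac34\cdot\frac{B_V}{2}$, and the constant rate has

$$
q\le\frac{9\sqrt3}{16}\cdot\frac{\omega B_V}{2}<\frac{\omega B_V}{2}.
$$

So ordinary SGD has a smaller escape exponent than tunneling at *every* point of the phase diagram in [SHO+26], including the whole region that favors PISGD there.

In their numerical setting, $\alpha=0.9$, $c=100$ and $\omega=1$. Quadrature gives $\rho\approx2.9$, and (6) holds with $\mu=1$ and $h=36$.

**Gaussian spike.** Here

$$
U(z)=\frac{z^2}{2}+\frac{200}{\sqrt{2\pi}}\,e^{-8(z+20)^2},
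$$

with $H_V\approx64.14$ and $B_V\approx15.07$ [SHO+26]. Quadrature gives $\rho\approx4.2$. On $[-15,\infty)$ we have $1\le U''\le1+10^{-80}$. Theorem 12(b) therefore applies with $\mu=1$, $\omega^2=1+10^{-80}$ and $h=15$.

### 4.4 Escape without Retention

The next potential has a barrier whose far side is a cliff, with the global minimum just behind it.

**Theorem 13.** For every $M\ge1$ there is a smooth $U$ satisfying the assumptions of this section, with $U''(z^\star)=\omega^2=1$ and $B_V\le7$, such that the following holds. Fix $\varepsilon>0$ and either any constant rate $s\in(0,2)$ or the random rate. If $\lambda\ge d/\varepsilon^2$, then

$$
\mathbb P\big(\mathcal T_\varepsilon\le e^{M\lambda}\big)\to0\qquad\text{as }d\to\infty .
$$

*Proof.* Let $w>0$ be small and put $K=4(M+1)/w^2$. Choose a smooth double well with these properties:

- $U(z)=z^2/4$ for $z\le3$, so that $z^\bullet=0$, and $U'(z)=z/2$ for large $z$;
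- $U'(z)\ge K(z-3)$ on $[3,3+w]$;
- $3+w<z^\circ<z^\star<3+2w$ and $(z^\star-z^\circ)^2\le1/(4K)$;
- $U\le2M+6$ on $[3,z^\star]$, $U(z^\star)<0$ and $U''(z^\star)=1$.

These are compatible because $\frac94+Kw^2/2<2M+6$. For small $w$,

$$
B_V\le9/\sqrt2+4w\sqrt{4M+12}\le7 .
$$

*Small rates do not escape.* Suppose $s\le1/K$. Apply Lemma 9(b) with $p=3$, $h=w$, $r_s=1-sK$ and $\nu=2/K$, so that $h^2/(2\nu)=M+1$. Except with probability $2de^{-\lambda}$, no coordinate exceeds $3+w$ within $e^{M\lambda}$ steps. The distance to $x^\star$ then stays at least $\sqrt d\,(z^\star-3-w)$, which exceeds $\varepsilon$ for large $d$.

*Other rates do not retain.* Put $\beta=1/(2-s)$ for a constant rate $s>1/K$, and $\beta=1$ for the random rate. In both cases $\beta\ge\frac12$. By Lemma 10 we may project every coordinate onto $I$, which changes probabilities by at most $4de^{-\lambda}$.

One step from $z^\star$ to $z^\circ$ costs at most $\beta/8$; for the random schedule, use the rate $1$. Put $J=\lceil e^{\lambda\beta/4}\rceil$. By the mirror of Lemma 11 and Lemma 1(b), a coordinate avoids $(-\infty,0]$ throughout a given window of $J$ steps with probability at most $\exp(-e^{\lambda\beta/16})$. So, with probability tending to one, every coordinate visits $(-\infty,0]$ in every window $[(k-J)_+,k]$ with $k\le e^{M\lambda}$.

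Let $G_{i,k}$ be the event that coordinate $i$ makes such a visit and exceeds $2$ at time $k$. Apply Lemma 9(b) from each possible time of the visit, with $p=0$, $h=2$, $r_s=1-s/2$ and $\nu=2/\beta$. For large $\lambda$,

$$
\mathbb P(G_{i,k}\mid\text{rates})\le2J(J+1)e^{-\lambda\beta}\le e^{-\lambda/6}.
$$

Given the rates, these events are independent over $i$.

If $|X_k-x^\star|\le\varepsilon$, then all but at most $\varepsilon^2$ coordinates exceed $2$. When all the visits above take place and $d$ is large, at least $d/2$ of the events $G_{i,k}$ must then occur. This has probability at most $2^de^{-\lambda d/12}$. The sum over $k\le e^{M\lambda}$ tends to zero. ∎

At the rate $s_*$, every coordinate of this example crosses the barrier within $e^{5\lambda}$ steps with high probability, by Theorem 12(a). The runtime is long because the coordinates cross back. PISGD in its continuous-time limit is reversible with respect to a measure that concentrates at $x^\star$, and so favors the lower well whatever the shape of the barrier. At a finite learning rate, SGD gains the ability to cross thin barriers but can lose this preference.

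## Appendix A: Proof of the Partition Inequality

We regularize the optimal cost and then follow the characteristics of the Hamilton–Jacobi equation associated with the Hopf–Lax formula. They conserve an entropy, which gives the bound.

**Regularization.** Let $\phi(x)$ be the infimum in Lemma 2 for partitions of $[0,x]$, with $\phi(0)=0$. Truncating a partition shows that $\phi$ is nondecreasing. Extend $v$ by zero outside $[0,L]$, and define on $\mathbb R$

$$
\Phi(y)=\min\Big\{\phi(L),\ \inf_{x\in[0,L]}\big[\phi(x)+\tfrac14(y-x+v(x))_+^2\big]\Big\}.
$$

For $y\in(0,L]$, the terms with $x<y$ have infimum $\phi(y)$, and the others are at least $\phi(y)$. Hence $\Phi=\phi$ on $[0,L]$. Also $\Phi=0$ on $(-\infty,0]$ and $\Phi=\phi(L)$ on $[L,\infty)$.

The function $\Phi(y)-y^2/4$ is concave, being an infimum of concave functions. Moreover,

$$
\Phi(y)-\Phi(x)\le\tfrac14(y-x+v(x))^2\qquad\text{for all }x\le y .
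$$

For $x\in[0,L]$ this follows from the definition. For $x<0$ it follows from $\Phi(y)\le y_+^2/4$, and for $x>L$ the left side vanishes.

Convolve $(1-\eta)\Phi$ with a smooth probability density supported in $[-\eta,\eta]$, and call the result $\Psi$. Put $P=\Psi'$ and $v_\eta(x)=\sup_{|t|\le\eta}v(x+t)$. Then $P$ is smooth, nonnegative and compactly supported, with

$$
P'<\tfrac12,\qquad\int P=(1-\eta)\phi(L),
$$

and

$$
\Psi(y)-\Psi(x)\le\tfrac14(y-x+v_\eta(x))^2\qquad\text{for all }x\le y. \tag{7}
$$

Since $\int v_\eta\to\int v$ as $\eta\to0$, it suffices to prove, for each component $(y_-,y_+)$ of $\{P>0\}$, that

$$
\Psi(y_+)-\Psi(y_-)\le\int_{y_-}^{y_+}v_\eta . \tag{8}
$$

**Characteristics.** For $\theta\in[0,1]$, the map $y\mapsto\Psi(y)-\theta P(y)^2$ has derivative $P(1-2\theta P')>0$ on this component. Since $P(y_\pm)=0$, it maps the component onto the interval $\mathcal J=(\Psi(y_-),\Psi(y_+))$ for every $\theta$. Let $y_\theta(E)$ be its inverse, and put $P_\theta(E)=P(y_\theta(E))$.

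Implicit differentiation gives $(1-2\theta P'(y_\theta))\,\partial_\theta y_\theta=P_\theta$. Therefore

$$
\partial_\theta\big(y_\theta-2\theta P_\theta\big)=-P_\theta . \tag{9}
$$

Apply (7) with $x=y_0(E)$ and $y=y_1(E)$. Its left side equals $P_1^2$, so $2P_1\le y_1-y_0+v_\eta(y_0)$. By (9),

$$
v_\eta(y_0)\ge y_0-(y_1-2P_1)=\int_0^1P_\theta\,d\theta . \tag{10}
$$

**The conserved entropy.** Changing variables gives

$$
\int_{\mathcal J}\log P_\theta\,dE=\int_{y_-}^{y_+}(1-2\theta P')\,P\log P\,dy=\int_{y_-}^{y_+}P\log P\,dy .
$$

The last equality holds because $P'P\log P$ is a total derivative and $P(y_\pm)=0$. These integrals converge absolutely, and their value does not depend on $\theta$.

Now use (10), the relation $dy_0=dE/P_0$, and the inequality $t\ge1+\log t$:

$$
\int_{y_-}^{y_+}v_\eta\ \ge\ \int_0^1\!\!\int_{\mathcal J}\frac{P_\theta}{P_0}\,dE\,d\theta\ \ge\ \int_0^1\!\!\int_{\mathcal J}\big(1+\log P_\theta-\log P_0\big)\,dE\,d\theta=|\mathcal J| .
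$$

This is (8). ∎

## Appendix B: Gaussian Comparison and Confinement

**Proof of Lemma 9.** In case (a), put $Y_k=|X_k-p|$. In case (b), put $Y_k=(X_k-p)_+$ up to and including the first time that $X_k>p+h$, and $Y_k=0$ afterwards. In both cases $Y_0=0$ and

$$
Y_{k+1}\le|Z_k+\sigma_k\xi_k|,\qquad |Z_k|\le r_{s_k}Y_k,\qquad\sigma_k^2\le(1-r_{s_k}^2)\,\nu/\lambda ,
$$

where $Z_k$ is determined by the past and $\sigma_k$ is the noise coefficient in (2). Projection onto an interval containing $p$ does not increase $Y_{k+1}$.

The law of $|z+\sigma\xi|$ is stochastically increasing in $|z|$. So if $Y_k$ is dominated by $\sqrt{\nu/\lambda}\,|\xi|$, then $Y_{k+1}$ is dominated by the modulus of a centered Gaussian with variance

$$
r_{s_k}^2\nu/\lambda+\sigma_k^2\le\nu/\lambda .
$$

Induction proves (a). The Gaussian tail bound and a union bound over $k$ prove (b). ∎

**Proof of Lemma 10.** Choose $0<\mu\le\omega^2/2$ and $z_0\ge|z^\bullet|+|z^\star|+1$ such that $U'(z)/z\ge\mu$ for $|z|\ge z_0$. Put

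$$
r_s=1-\mu s,\qquad\nu=1/\mu,\qquad h=\sqrt{2(M+1)/\mu}.
$$

Choose $R_0\ge z_0$ with $T_s\ge-R_0$ on $[-z_0,\infty)$. Since $T_s(z)\ge r_sz$ for $z\le-z_0$, the mirror of Lemma 9(b) applies with $p=-R_0$. The iterate falls below $-R_0-h$ within $e^{M\lambda}$ steps with probability at most $2e^{-\lambda}$.

Next choose $R_1\ge z_0$ with $T_s\le R_1$ on $[-R_0-h,z_0]$. Since $T_s(z)\le r_sz$ for $z\ge z_0$, Lemma 9(b) applies with $p=R_1$ to the iteration projected onto $[-R_0-h,\infty)$. It gives the same bound for exceeding $R_1+h$.

Take $I=[-R_0-h,\,R_1+h]$. The same four bounds on $T_s$ show that $T_s(I)\subset I$. ∎
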